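# Multipartite Geometric Matching with Convex Costs: ε-Approximation in Almost-Linear Time in the Plane and Polynomial Time in ℝ³

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A_1,\dots,A_k\subset\mathbb R^d$ be sets of $n$ points each, where $k$ and $d\ge2$ are fixed. A $k$-partite matching divides them into $n$ tuples, each with one point from every set. Suppose the cost of a tuple is convex, translation invariant and proportional to scale, as the perimeter of a triangle is. We compute, with high probability, a matching within a factor $1+\varepsilon$ of optimal in time $n\cdot2^{\mathrm{poly}(1/\varepsilon)(\log n)^{(d-1)/2}}$. For fixed $\varepsilon$ this is $n^{1+o(1)}$ in the plane, polynomial in $\mathbb R^3$, and quasi-polynomial for $d\ge4$. The case $k=3$ includes the Euclidean three-dimensional assignment problem, which is NP-hard in the plane and for which the best earlier polynomial-time ratio known to us is $4/3$. The algorithm uses $k-1$ bipartite matchings to predict how a near-optimal solution crosses the cells of a randomly shifted quad-tree. Summed over all $O(\log n)$ levels, the prediction errors grow only like $\sqrt{\log n}$.

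## 1 Introduction

Let $A_1,\dots,A_k$ be multisets of $n$ points each in $\mathbb R^d$; the points of $A_j$ have *color* $j$. A *matching* $M$ is a partition of all the points into $n$ tuples from $A_1\times\dots\times A_k$. Its cost is $c(M)=\sum_{x\in M}c(x)$. We write $\mathrm{OPT}$ for the minimum cost, and call $M$ *$\varepsilon$-approximate* if $c(M)\le(1+\varepsilon)\mathrm{OPT}$.

The *tuple cost* $c:(\mathbb R^d)^k\to\mathbb R_{\ge0}$ is a fixed function that can be evaluated in constant time. We always assume that it is Lipschitz and translation invariant, that $c(\lambda x)=\lambda c(x)$ for $\lambda\ge0$, and that it vanishes exactly when the $k$ points coincide. Squared distances and areas are therefore excluded.

Our main result also assumes that $c$ is *convex*. Under any $L_p$-norm, this holds for the perimeter of a triangle, the sum of pairwise distances, the diameter, and the star cost $\min_p\sum_j\|x_j-p\|$. For $k=2$ we get bipartite geometric matching. For $k=3$ and the perimeter we get the geometric *three-dimensional assignment problem*.

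**Previous work.** Sharathkumar and Agarwal [15] compute an $\varepsilon$-approximate bipartite matching in any fixed dimension, with high probability, in $O(n\,\mathrm{poly}(\log n,1/\varepsilon))$ time. Near-linear bounds were later obtained deterministically [1], for transportation [10, 11], and for Wasserstein barycenters [2], a fractional problem with several colors. All of these problems are linear programs.

With three colors the problem becomes NP-hard. Spieksma and Woeginger [16] proved this for the Euclidean perimeter in the plane. Ćustić, Klinz and Woeginger [9] extended the hardness to every planar norm, and gave an approximation scheme for the *maximization* version. For minimization, Crama and Spieksma [8] obtain the ratio $4/3$ in any metric, and Bandelt, Crama and Spieksma [5] obtain constant ratios for fixed $k$. We know of no published polynomial-time approximation scheme for the perimeter, even in the plane.

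The obstacle is the one that separates bipartite from non-bipartite geometric matching. Arora's method [4] needs a solution that crosses each quad-tree cell only a few times, and colors can force many crossings. Recording the number of crossings at each portal takes quasi-polynomial time. The algorithm of [15] avoids such tables by using augmenting paths, which are not available for three colors.

**Our results.** For fixed $k$, fixed $d\ge2$ and a convex tuple cost, we compute an $\varepsilon$-approximate matching, with high probability, in time
$$n\cdot2^{\mathrm{poly}(1/\varepsilon)(\log n)^{(d-1)/2}}$$
(Theorem 1). In the plane, for fixed $\varepsilon$, the theorem of [15] thus extends to any fixed number of colors at the price of a factor $n^{o(1)}$. In $\mathbb R^3$ we obtain a polynomial-time approximation scheme. We do not obtain polynomial time for $d\ge4$. Without convexity, a simpler version of the algorithm still runs in polynomial time in the plane (Theorem 2).

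The proof has three parts.

- We build a *reference matching* $R$ from $k-1$ bipartite matchings (Section 2). Some near-optimal matching is *dominated* by $R$: in every region, its short tuples are not much longer in total than the tuples of $R$. Only this step uses convexity (Section 3).
- A dynamic program on a randomly shifted quad-tree keeps an approximate *summary* of what each cell leaves unmatched. Disagreements between summaries are repaired at the end by bipartite matching (Section 4).
- Describing crossings at relative resolution $\gamma$ normally costs $\gamma\cdot\mathrm{OPT}$ on each of $L\approx\log n$ levels, which forces $\gamma\approx1/L$. We instead let $R$ predict everything below the resolution. For a dominated matching the *squares* of the prediction errors telescope over the levels, so $\gamma\approx1/\sqrt L$ suffices (Section 5).

The random dissection is Arora's [4]. Tables indexed by rounded flows were used by Andoni et al. [3] for the earth mover's distance and by Cohen-Addad [6] for capacitated clustering; Theorem 2 is close to these in spirit. A precomputed structure guides the dissection in [7, 14]. Our multiscale rounding follows Kolmogorov and Tikhomirov [12], and the telescoping sums are forms of the standard energy-increment argument. The new elements are the domination lemma and the use of $R$ as a predictor.

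## 2 Reference Matching

Constants in $O(\cdot)$ depend only on $d$, $k$ and $c$. We assume that $\varepsilon$ is below a suitable constant and prove the ratio $1+O(\varepsilon)$. We work on a real RAM with the floor function, and $|\cdot|$ denotes the Euclidean norm. By the assumptions on $c$ and compactness, there is a constant $\Lambda\ge1$ with
$$|c(x)-c(x')|\le\Lambda\sum_j|x_j-x'_j|,\qquad\sum_j|x_j-x_1|\le\Lambda\,c(x).\tag{1}$$

All measures are signed and finitely supported, and $\delta_p$ is the unit mass at $p$. For a measure $y$ of total mass zero, let $\|y\|$ be the maximum of $\int f\,dy$ over 1-Lipschitz functions $f$. By duality, this is the cost of transporting the positive part of $y$ to the negative part. For a vector of $k$ measures we add the $k$ norms. For a multiset $S$ of tuples, $[S]$ is the vector whose $j$th entry is $\sum_{x\in S}\delta_{x_j}$.

**Lemma 1** *Let $R$ be a matching, and let $S$ be a multiset of $n$ tuples of arbitrary points. A matching of cost at most $c(S)+2\Lambda\|[R]-[S]\|$ can be computed, with high probability, in $O(n\,\mathrm{polylog}\,n)$ time.*

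*Proof:* For each $j$, use [15] to match the $j$th points of the tuples to $A_j$ within a factor 2 of optimal. Replace every point by its mate and apply (1). □

We call the points of $A_1$ *anchors*. A matching $M$ gives each anchor $a$ a tuple $M(a)=(m_1(a),\dots,m_k(a))$ with $m_1(a)=a$. Coincident input points are treated as distinct. The reference matching has tuples $R(a)=(r_1(a),\dots,r_k(a))$. Define the *weight* of $a$, and its *size* with respect to $M$, by
$$\sigma(a)=1+\sum_j|r_j(a)-a|,\qquad\ell(a)=\sigma(a)+\sum_j|m_j(a)-a|.$$
Functions on anchors are extended to sets and regions by summation. Let $W=\sigma(A_1)$. The next lemma is proved in the appendix.

**Lemma 2** *After $O(n\,\mathrm{polylog}\,n)$ preprocessing time, and at the loss of a factor $1+O(\varepsilon)$, we may assume that all points lie in $\{0,\dots,\Delta\}^d$ with $\Delta=O(n^2/\varepsilon)$, and that we have a matching $R$ with $W=\Theta(n/\varepsilon)=\Theta(\mathrm{OPT})$.*

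Let $L$ be the least integer with $L\ge\varepsilon^{-4}$ and $2^L\ge8kd\Delta$. All sizes are then at most $2^L$. For a cube $Q$, we write $|Q|$ for its side length and $o_Q$ for its center.

## 3 Dominated Matchings

An optimal matching may contain a great many tiny tuples in a region where $R$ costs almost nothing. Together, such tuples carry points of each color across the region. We show that fewer and longer tuples can do the same job.

A *dyadic system* is a nested family of grids, one of side $2^i$ for every integer $i\le L$.

**Lemma 3** *Suppose $c$ is convex. There are numbers $K=O(1/\varepsilon)$ and $\Gamma=L^{O(1/\varepsilon^2)}$, a dyadic system $\mathcal T$, a matching $M$ with sizes $\ell$, and a set of* exceptional *anchors, such that:*

*(i) $c(M)\le\mathrm{OPT}+O(\varepsilon W)$, and hence $\ell(A_1)=O(W)$.*

*(ii) The exceptional anchors have total size $O(W/L)$.*

*(iii) In every cell $P$ of $\mathcal T$, the non-exceptional anchors of size at most $|P|/\Gamma$ have total size at most $K\sigma(P)+\Gamma|P|$.*

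*Proof:* Let $M^*$ be an optimal matching, with points $m_j^*(a)$ and sizes $\mu(a)$. Then $\mu(A_1)=O(W)$. Put $z(a)=M^*(a)-R(a)\in(\mathbb R^d)^k$, so that $|z(a)|\le\mu(a)$. Let $\lambda$ be the power of two in $[L,2L)$, let $b=\lceil\varepsilon^{-2}\rceil$, and let $\Gamma_0=\lambda^{4db}/\varepsilon$.

*Choosing the grids.* For each color $j$, *link* $a$ to the anchor $a'$ with $m_j^*(a')=r_j(a)$. Since $|a-a'|\le\mu(a)+\mu(a')$, the links have total length $O(W)$. A uniformly shifted grid of side $\rho$ separates $a$ from $a'$ with probability at most $\min\{1,d|a-a'|/\rho\}$. The anchors have integer coordinates, so we can fix a shift of $\mathcal T$ for which
$$\sum_{i\le L}2^i\cdot\#\{\text{links separated by the grid of side }2^i\}=O(LW).\tag{2}$$
Call a cell $H$ of $\mathcal T$ *overloaded* if $\mu(H)>\sigma(H)/\varepsilon+\Gamma_0|H|$. We change $M^*$ separately in each maximal overloaded cell $H$.

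*Choosing a scale.* For $0\le p\le b$, let $\rho_p=|H|\lambda^{-4p}$, and let $T_p$ be the set of anchors in $H$ with $\mu(a)\le\rho_p$. For a set $S$ of anchors let $\Phi(S)=|z(S)|^2/\mu(S)$, with $\Phi(\emptyset)=0$. Removing an anchor $a$ from $S$ changes $\Phi(S)$ by at most $3\mu(a)$. Let $\Phi_p=\sum_C\Phi(C\cap T_p)$, summed over the cells $C$ of side $\rho_p$. Then $0\le\Phi_p\le\mu(H)$.

For $p\ge1$ and a cell $Q$ of side $\rho_{p-1}$, let $v_Q=z(Q\cap T_p)/\mu(Q\cap T_p)$, or $0$ if this set is empty. Summing over all such $Q$ and their subcells $C$ of side $\rho_p$ that meet $T_p$,
$$\sum_Q\sum_{C\subset Q}\frac{|z(C\cap T_p)-v_Q\,\mu(C\cap T_p)|^2}{\mu(C\cap T_p)}=\Phi_p-\sum_Q\Phi(Q\cap T_p)\le\Phi_p-\Phi_{p-1}+3\mu(T_{p-1}\setminus T_p).$$
The right-hand sides sum to at most $4\mu(H)$. So for some $p$, both the left-hand side and $\mu(T_{p-1}\setminus T_p)$ are at most $5\varepsilon^2\mu(H)$. Fix this $p$ and write $T=T_p$. By the Cauchy–Schwarz inequality,
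$$\sum_Q\sum_{C\subset Q}|z(C\cap T)-v_Q\,\mu(C\cap T)|+\mu(T_{p-1}\setminus T)=O(\varepsilon)\,\mu(H).\tag{3}$$

*Target tuples.* Fix a cell $Q\subseteq H$ of side $\rho_{p-1}$. Write $v=v_Q=(v_1,\dots,v_k)$, and note that $|v|\le1$ and $v_1=0$. Put $s=|Q|/\lambda^2$, so the subcells $C$ have side $s/\lambda^2$. Let $Y$ be the set of anchors in $Q$ with $\mu(a)\le\lambda s$. Then $Q\cap T\subseteq Y\subseteq T_{p-1}$.

In each subcell $C$ choose $\lfloor\mu(C\cap T)/s\rfloor$ anchors of $T$. There are enough, since each has $\mu(a)\le s$. Let $X$ be the set of chosen anchors. The *target* of $a\in Y$ is $R(a)+sv$ if $a\in X$, and $R(a)$ otherwise.

A convex homogeneous function is subadditive, and $s\cdot\#X\le\mu(Q\cap T)$. The total cost of the targets is therefore at most
$$\Lambda\sigma(Y)+c\big(z(Q\cap T)\big)\le\sum_{a\in Y}c(M^*(a))+2\Lambda\sigma(Y).\tag{4}$$

*The targets are close to the old points.* Fix a color $j$. Let $\eta_j$ be the minimum cost of matching the $j$th points of the targets to $m_j^*(Y)$. It is the maximum, over 1-Lipschitz $f$, of
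$$\sum_{a\in X}\big[f(r_j(a)+sv_j)-f(r_j(a))\big]-\sum_{a\in Y}\big[f(m_j^*(a))-f(r_j(a))\big].\tag{5}$$
In particular $\eta_j\le2\mu(Y)$. For a better bound, let $f_1$ be the convolution of $f$ with a smooth bump of radius $s/\lambda$, and put $g(x)=\int_0^1f_1(x+usv_j)\,du$. Then $g$ is 1-Lipschitz, $\nabla g$ is $O(\lambda/s)$-Lipschitz, $|g-f|\le2s$, and
$$s\langle v_j,\nabla g(x)\rangle=f_1(x+sv_j)-f_1(x)=f(x+sv_j)-f(x)\pm2s/\lambda.$$
For $a\in C\cap T$, the points $r_j(a)$ and $m_j^*(a)$ are within $O(s/\lambda^2)$ of $o_C$. Within that distance, $\nabla g$ differs from $\nabla g(o_C)$ by $O(1/\lambda)$. There are $\lambda^{4d}$ subcells, so the first sum in (5) equals
$$\sum_C\mu(C\cap T)\langle v_j,\nabla g(o_C)\rangle\pm O\big(\mu(Y)/\lambda+s\lambda^{4d}\big).$$

Let $e_j=\#\big(r_j(Y)\setminus m_j^*(Y)\big)$. Common points of $r_j(Y)$ and $m_j^*(Y)$ cancel in the second sum of (5), so replacing $f$ by $g$ changes it by at most $4se_j$. That sum therefore equals
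$$\sum_C\langle z_j(C\cap T),\nabla g(o_C)\rangle\pm O\big(\mu(Y)/\lambda+\mu(Y\setminus T)+se_j\big).$$
Subtract the two expressions and sum over $Q\subseteq H$. The terms $s\lambda^{4d}$ add up to at most $|H|\lambda^{4db}\le\varepsilon\mu(H)$. With (3), we get
$$\sum_Q\eta_j=O(\varepsilon)\,\mu(H)+O\Big(\sum_Qse_j\Big).$$

Each point counted in $e_j$ corresponds to a link from some $a\in Y$ to some $a'\notin Y$. Either $s<\mu(a')/\lambda$, or the link is separated by the grid of side $\lambda^2s$. By (2), the sum of $se_j$ over all $H$ and $Q$ is $O(W/L)$. Hence the sum of all the $\eta_j$ is $O(\varepsilon W)$.

*The new matching.* Call $a\in Y\setminus X$ *idle* if $r_j(a)\in m_j^*(Y)$ for every $j$, and give each idle anchor the tuple $R(a)$. In each color, give the remaining points of $m_j^*(Y)$ to the other anchors of $Y$, by a minimum-cost matching to their targets. This matching costs $\eta_j$, because deleting common points does not change the difference of two measures. Anchors in none of the sets $Y$ keep their tuples. This defines $M$. Part (i) follows from (1), (4) and $\sigma(H)\le\varepsilon\mu(H)$.

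An anchor of $Y$ is exceptional if it is not idle and $\ell(a)<s/\lambda$. At most $\#X+\sum_je_j$ anchors of $Y$ are not idle, which gives (ii).

For (iii), take $\Gamma$ to be a large constant times $\Gamma_0$. Since $\eta_j\le2\mu(Y)$, we always have $\ell(Y)=O(\mu(Y))$. Suppose $P$ is not contained in a maximal overloaded cell. Then $P$ is not overloaded, and each $Y$ is inside $P$ or disjoint from it. Thus $\ell(P)=O(\mu(P))=O(\sigma(P)/\varepsilon+\Gamma_0|P|)$.

Otherwise $P\subseteq H$ for a maximal overloaded cell $H$, and $|P|/\Gamma<s/\lambda$. Every non-exceptional anchor in $P$ of size at most $|P|/\Gamma$ is then idle, and so has $\ell(a)\le2\sigma(a)$. □

From now on $M$ and $\ell$ are those of Lemma 3. They appear only in the analysis.

## 4 Algorithm

Choose a shift uniformly from $[0,2^{L-1})^d$ and subtract it from $[0,2^L)^d$. Build a quad-tree on the resulting cube, with cells of side $2^i$ at level $i$, for $0\le i\le L$. We keep only the cells that contain anchors; there are at most $n(L+1)$. For $i<L$, the level-$i$ cells belong to a uniformly shifted grid, independent of $M$.

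An anchor $a\in Q$ is *open* in $Q$ if $\sigma(a)\le|Q|<\ell(a)$, and *closed* in $Q$ if $\ell(a)\le|Q|$. It *enters* at the lowest cell in which it is open or closed, and *closes* at the lowest cell in which it is closed. The *residue* of $Q$ is
$$D_Q=\sum_{a\text{ open in }Q}[R(a)]+\sum_{a\text{ closed in }Q}\big([R(a)]-[M(a)]\big).$$
The root has residue zero. With $Q'$ ranging over the children of $Q$,
$$D_Q=\sum_{Q'}D_{Q'}+\sum_{a\text{ enters at }Q}[R(a)]-\sum_{a\text{ closes at }Q}[M(a)].\tag{6}$$

For a measure $y$ of any total mass, let $\|y\|_Q=\|y-y(\mathbb R^d)\delta_{o_Q}\|$. This is the maximum of $\int f\,dy$ over 1-Lipschitz $f$ with $f(o_Q)=0$. The next lemma is proved in Section 5.

**Lemma 4** *From $R$ and the shift, one can construct for each cell $Q$ a family $\mathcal Y_Q\ni0$ of $k$-vectors of measures of total mass zero, called* summaries*, such that*
$$\mathbb E\sum_Q\min_{y\in\mathcal Y_Q}\|D_Q-y\|_Q=O(\varepsilon W).$$
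*Each family has at most $N=2^{\mathrm{poly}(1/\varepsilon)L^{(d-1)/2}}$ members, each supported on $L^{O(1)}$ points. The construction takes $nN^{O(1)}$ time.*

Call a nonnegative integer *round* if it has at most $\lceil\log_2(L/\varepsilon)\rceil+1$ significant bits. Rounding down to a round number loses at most an $\varepsilon/L$ fraction, and there are $L^{O(1)}$ round numbers up to $n$.

Let $G_Q$ be the grid through $o_Q$ of spacing $\varepsilon^2|Q|$, restricted to the concentric cube of side $9|Q|$. Let $E_Q$ consist of the tuples $R(a)$ of the anchors entering at $Q$, rounded to $G_Q$. It depends only on $R$ and the shift. The tuple $(o_Q,\dots,o_Q)$ is called *trivial*; its cost is zero.

A *state* of $Q$ is a round number $t_Q\le n$ together with a summary $y_Q\in\mathcal Y_Q$. It represents the vector $\hat D_Q$ obtained by adding $t_Q\delta_{o_Q}$ to each entry of $y_Q$.

A *transition* at $Q$ consists of states of $Q$ and its children, and a multiset $S_Q$ of tuples from $G_Q^k$. We require that every nontrivial tuple has round multiplicity, and that
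$$\sum_{Q'}t_{Q'}+\#E_Q=\#S_Q+t_Q.\tag{7}$$
The *price* of the transition is
$$c(S_Q)+2\Lambda\,\Big\|\sum_{Q'}\hat D_{Q'}+[E_Q]-[S_Q]-\hat D_Q\Big\|.\tag{8}$$

The algorithm chooses one state and one transition at every cell, with state $(0,0)$ at the root, so as to minimize the total price. It does this by bottom-up dynamic programming. It then applies Lemma 1 to $S=\bigcup_QS_Q$.

**Cost of the matching.** We compare the output with the total price, and the total price with $c(M)$.

**Lemma 5** *Provided the calls to [15] succeed, the output costs at most $\mathrm{OPT}+O(\varepsilon W)+O\big(\sum_Q\min_{y\in\mathcal Y_Q}\|D_Q-y\|_Q\big)$.*

*Proof:* Summing (7) shows that $S$ has $n$ tuples. The measures inside the norms in (8) sum to $\sum_Q[E_Q]-[S]$. An anchor enters at a cell of side less than $2\sigma(a)$, so $\sum_Q[E_Q]$ is within $O(\varepsilon^2W)$ of $[R]$. By Lemma 1, the output costs at most the total price plus $O(\varepsilon^2W)$.

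It remains to exhibit cheap transitions. Let $y_Q$ be a summary closest to $D_Q$, and process the cells bottom-up. At $Q$, consider the open anchors that have not yet been *abandoned*. Round their number down to a round number $t_Q$, and abandon the surplus, smallest sizes first. On each level the newly abandoned anchors have total size $O(\varepsilon W/L)$. Over all levels they have total size $O(\varepsilon W)$.

For each anchor that closes at $Q$ and was not abandoned, put $M(a)$, rounded to $G_Q$, into $S_Q$. Add one trivial tuple for each anchor abandoned at $Q$. Then round the nontrivial multiplicities down, replacing the removed tuples by trivial ones. Equation (7) holds.

Now compare (8) with the identity (6). Apart from the errors of the summaries, each of which occurs in at most two transitions, there are two differences.

- An anchor closing at $Q$ has $|Q|<2\ell(a)$. Rounding positions and multiplicities therefore costs $O(\varepsilon W)$ in total.
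- An abandoned anchor $a$ affects only cells $Q\ni a$ with $|Q|<2\ell(a)$, each by $O(|Q|)$. This sums to $O(\ell(a))$.

The lemma follows from Lemma 3(i). □

**Running time.** The set $G_Q^k$ has $\mathrm{poly}(1/\varepsilon)$ elements, so a cell has $N^{O(1)}L^{\mathrm{poly}(1/\varepsilon)}$ transitions. Each price is the value of a transportation problem on $L^{O(1)}$ points, which can be solved in $L^{O(1)}$ time [13]. The total time is $n\cdot2^{\mathrm{poly}(1/\varepsilon)(\log n)^{(d-1)/2}}$.

## 5 Summaries

We now prove Lemma 4. The colors are treated separately. We fix one color $j$, write $r(a)$ and $m(a)$ for $r_j(a)$ and $m_j(a)$, and write $D_Q$ for the $j$th entry of the residue. The root needs only the summary $0$, so all cells below have level less than $L$.

Let $\gamma=2^{-h}$ be the largest power of two with $\gamma\le\varepsilon^2/\sqrt L$. Then $h=O(\log L)$ and $\gamma^2L\le\varepsilon^4$. For a cell $Q$, put $\theta=\gamma^2|Q|$.

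**Codes.** Subdivide a facet $F$ of $Q$ dyadically to depth $2h$. The pieces are *patches*, and the centers of the deepest patches are *portals*. For a patch $J$, let $B_J$ be the box inside $Q$ with base $J$ and thickness $\theta$. We call $B_F$ a *slab*.

Suppose each patch $J$ is given a probability measure $\nu_J$ on its portals. Let $J^\uparrow$ be the parent of $J$, and set $\nu_{F^\uparrow}=\delta_{o_Q}$. The next lemma is proved in the appendix.

**Lemma 6** *Given the $\nu_J$, one can list $2^{O(\gamma^{1-d}+h\log L)}$ measures with the following property. Let $y=\sum_J\alpha_J(\nu_J-\nu_{J^\uparrow})$, and let $V_u$ be the sum of $|\alpha_J|$ over the patches of depth $u$. If every $V_u\le2n$, then some listed $y'$ satisfies*
$$\|y-y'\|=O\Big(\gamma|Q|\sum_{u=0}^{2h}2^{-|u-h|}V_u+2^{-L}\Big).$$

The terms $2^{-L}$ sum to $O(n)=O(\varepsilon W)$ over all cells, and we omit them from now on. We use four lists of measures, called *codes*.

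- The *coarse code* consists of the measures on $G_Q$ that have total variation at most $U$ and weights that are multiples of $\varepsilon^2U/\#G_Q$. Here $U$ ranges over the powers of two with $1\le U=O(n)$.
- The *point code* of $F$ consists of the measures $\pm t\delta_p$, where $p$ is a portal and $t\le n$ is round.
- The *plain code* of $F$ is the list of Lemma 6 when each $\nu_J$ is a unit mass at one portal of $J$.
- The *guided code* of $F$ is the list of Lemma 6 when $\nu_J$ gives mass $\sigma(B_{J'})/\sigma(B_J)$ to the portal of each deepest patch $J'\subseteq J$. If $B_J$ contains no anchor, $\nu_J$ is arbitrary.

A measure $\sum_aw_a\delta_{p_a}$ on the portals has the form required by Lemma 6 for the plain code, up to a mass at $o_Q$: take $\alpha_J$ to be the total weight in $J$. The plain code therefore approximates it with error
$$O\Big(\gamma|Q|\sum_a|w_a|\Big).\tag{9}$$

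In each color, a summary is the sum of one coarse measure and, for each facet, one measure from each of the other three codes. A mass at $o_Q$ makes the total zero. The bounds on size and time in Lemma 4 follow, and it remains to bound the error.

**Moving the residue to the boundary.** A *cutoff* for $Q$ is either the indicator $\varphi=1_Q$ or the *ramp*
$$\varphi(x)=\min\{1,\operatorname{dist}(x,\mathbb R^d\setminus Q)/\theta\}.$$
Put $w_a=\varphi(m(a))-\varphi(r(a))$. Call $a$ *small* if $\ell(a)\le\varepsilon^2|Q|$, and *near* $Q$ if it is within $\ell(a)+\theta$ of $\partial Q$.

If $\ell(a)\le|Q|$, the expected number of cells of that level to which $a$ is near is $O((\ell(a)+\theta)/|Q|)$. For the ramp, $|w_a|\le\min\{1,\ell(a)/\theta\}$, and $w_a=0$ unless $a$ is near $Q$. For the indicator, $w_a=0$ unless $a$ is within $\ell(a)$ of $\partial Q$. So for either cutoff, a small anchor satisfies
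$$\mathbb E\sum_{Q\text{ at level }i}|Q|\,|w_a|=O(\ell(a)).\tag{10}$$

**Lemma 7** *For each cell choose a cutoff, and for each small anchor with $w_a\ne0$ choose a portal $p_a$ within $O(\ell(a)+\theta)$ of $a$. These choices may depend on the shift. Then there are coarse measures $y_Q$ such that*
$$\mathbb E\sum_Q\Big\|D_Q-y_Q-\sum_{a\text{ small}}w_a\delta_{p_a}\Big\|_Q=O(\varepsilon W).$$

*Proof:* We bound the errors for both cutoffs and add them. Both $r$ and $m$ are bijections onto $A_j$, so for every function $f$,
$$\sum_{a\in A_1}\big[(\varphi f)(r(a))-(\varphi f)(m(a))\big]=0.$$
Subtract this from $\int f\,dD_Q$. An anchor with $\ell(a)\le|Q|$ then contributes
$$w_af(r(a))+\big(1_Q(a)-\varphi(m(a))\big)\big(f(r(a))-f(m(a))\big),\tag{11}$$
which is zero unless $a$ is near $Q$. An anchor with $\ell(a)>|Q|$ contributes only if $Q$ contains $a$, $r(a)$ or $m(a)$.

Each contributing anchor that is not small contributes a measure of total variation $O(1)$ in the cube covered by $G_Q$. The coarse code represents their sum with error $O(\varepsilon^2|Q|)$ per anchor. For a fixed anchor, the levels with $|Q|<\ell(a)$ give $O(\varepsilon^2\ell(a))$ in total. Each of the other $O(\log(1/\varepsilon))$ levels gives $O(\varepsilon^2\ell(a))$ in expectation.

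For a small anchor, discard the second term of (11), which is at most $\ell(a)$ in absolute value, and replace $r(a)$ by $p_a$ in the first term. By (10), the expected error on one level is $O(\ell(a)(\ell(a)+\theta)/|Q|)$. Over the levels where $a$ is small, this sums to $O((\varepsilon^2+\gamma^2L)\ell(a))$. □

**Thin and thick cells.** Fix a coordinate axis, and let $\Pi_x$ be the hyperplane orthogonal to it at coordinate $x$. The shifts along the other axes define dyadic cubes of all sizes in $\Pi_x$. The *traffic* $\operatorname{tr}(J)$ of such a cube is the number of anchors $a$ that are within $\ell(a)$ of $\Pi_x$ and project into $J$.

Condition on the shifts along the other axes. The level-$i$ grid hyperplanes form a uniformly shifted progression of spacing $2^i$. Hence, for any function $g\ge0$,
$$\mathbb E\Big[2^i\sum_{\Pi_x\text{ in the level-}i\text{ grid}}g(x)\Big]=\int g(x)\,dx.\tag{12}$$
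The total traffic of $\Pi_x$ integrates to $2\ell(A_1)$, so
$$\mathbb E\sum_Q|Q|\sum_{F\text{ facet of }Q}\operatorname{tr}(F)=O(LW).\tag{13}$$

Let $\Gamma'=L^2\Gamma\gamma^{-7d}$, and note that $\log\Gamma'=O(\varepsilon^{-2}\log L)$. A cell is *thin* if each of its facets has traffic at most $\Gamma'$, and *thick* otherwise. We use the indicator for thin cells and the ramp for thick cells. By Lemma 7, it suffices to encode the *boundary measure* $\sum_{a\text{ small}}w_a\delta_{p_a}$ of each cell.

**Lemma 8** *For suitable portals $p_a$, the boundary measures of the thin cells can be encoded with expected total error $O(\varepsilon W)$.*

*Proof:* A small anchor with $w_a\neq0$ is within $\ell(a)$ of $\partial Q$. If it counts toward the traffic of no facet of $Q$, it is within $\ell(a)$ of two non-parallel facet hyperplanes. This has probability $O(\ell(a)^2/|Q|^2)$. We discard its term at cost $O(|Q|)$, which sums to $O(\varepsilon^2\ell(a))$ in expectation over all levels.

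Assign every other such anchor to a facet $F$ whose traffic it counts toward. Let $p_a$ be the portal of the deepest patch containing its projection.

Call a child of a dyadic cube *heavy* if it has the largest traffic among its siblings, breaking ties by position. Starting from $F$, follow heavy children for $2h$ steps to reach a patch $J^*$. Encode the weight at the portal of $J^*$ by the point code. The error is $O((\varepsilon/L)|Q|\operatorname{tr}(F))$, which sums to $O(\varepsilon W)$ by (13). Encode the remaining weights by the plain code. By (9), the error is $O\big(\gamma|Q|(\operatorname{tr}(F)-\operatorname{tr}(J^*))\big)$.

Fix $\Pi_x$ and an anchor $a$ within $\ell(a)$ of it, and consider the dyadic cubes that contain the projection of $a$. Their traffic is at least 1, and it at least doubles from a non-heavy child to its parent. So among the cubes of traffic at most $\Gamma'$ there are at most $\log_2\Gamma'$ non-heavy steps. The anchor counts toward $\operatorname{tr}(F)-\operatorname{tr}(J^*)$ only if such a step lies within $2h$ levels below $F$. This happens on at most $2h\log_2\Gamma'$ levels.

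By (12), the expected total error of the plain codes is
$$O(\gamma h\log\Gamma')\,W=O\big(\log^2L/\sqrt L\big)\,W=O(\varepsilon W),$$
since $L\ge\varepsilon^{-4}$. □

**Prediction.** For thick cells we use domination. Fix a level $i$, and put $\tau=\gamma^42^i$. An anchor is *fine* at level $i$ if it is not exceptional and $\ell(a)\le\tau/\Gamma$.

For a box $B$, let $\ell_i(B)$ be the total size of the fine anchors in $B$, and let $Z_i(B)$ be the sum of $m(a)-r(a)$ over them. Define
$$\omega_i(B)=\big(Z_i(B),\sigma(B)\big)\in\mathbb R^{d+1}.$$
Let $B=B_J$, and let $B'$ range over the boxes of the children of $J$. Define
$$\operatorname{dev}(B)=\sum_{B'}\Big|Z_i(B')-\frac{\sigma(B')}{\sigma(B)}Z_i(B)\Big|,\qquad\operatorname{gap}(B)=\sum_{B'}|\omega_i(B')|-|\omega_i(B)|.$$
Both are zero if $B$ contains no anchor. The first is the error made by dividing $Z_i(B)$ in proportion to the reference weights. The second is the quantity that will telescope. Let $B^+$ be the set of points within $L_\infty$-distance $\tau$ of $B$.

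**Lemma 9** *For every such box $B$,*
$$\operatorname{dev}(B)=O\Big(K\sqrt{(\sigma(B)+\ell_i(B))\operatorname{gap}(B)}+K\sigma(B^+\setminus B)+\Gamma\gamma^{-4d}2^i\Big).$$

*Proof:* Suppose first that $\ell_i(B)\le2K\sigma(B)$. The linear map $(Z,s)\mapsto Z-sZ_i(B)/\sigma(B)$ then has norm $O(K)$, and it vanishes on the unit vector $e$ in the direction of $\omega_i(B)$. The squared distance from a vector $\omega$ to the line spanned by $e$ is
$$|\omega|^2-\langle\omega,e\rangle^2\le2|\omega|\,(|\omega|-\langle\omega,e\rangle).$$
Over the vectors $\omega=\omega_i(B')$, the factors $|\omega|$ sum to at most $\sigma(B)+\ell_i(B)$, and the factors $|\omega|-\langle\omega,e\rangle$ sum to $\operatorname{gap}(B)$. The Cauchy–Schwarz inequality gives the first term.

Now suppose that $\ell_i(B)>2K\sigma(B)$. Cover $B$ by $O(\gamma^{-4d})$ cells of $\mathcal T$ of side $\tau$, all contained in $B^+$. By Lemma 3(iii),
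$$\ell_i(B)\le K\sigma(B^+)+O(\Gamma\gamma^{-4d}\tau).$$
Since $\operatorname{dev}(B)\le2\ell_i(B)\le4(\ell_i(B)-K\sigma(B))$, the other two terms suffice. □

**Lemma 10** *For suitable portals $p_a$, the boundary measures of the thick cells can be encoded with expected total error $O(\varepsilon W)$.*

*Proof:* Send the small anchors that are not fine to their nearest portals, and encode them by the plain codes. By (9) and (10), each costs $O(\gamma\ell(a))$ per level in expectation. A non-exceptional anchor is small but not fine on $O(\varepsilon^{-2}\log L)$ levels. The exceptional anchors have total size $O(W/L)$. The total error is thus $O(W\log L/\sqrt L)=O(\varepsilon W)$.

For a fine anchor in a slab $B_F$, put $w_{a,F}=\langle m(a)-r(a),n_F\rangle/\theta$, where $n_F$ is the inward unit normal of $F$. Place this weight at the portal of the deepest box that contains $a$.

These weights reproduce the term $w_a\delta_{p_a}$ exactly, unless $a$ lies in two slabs or within $\ell(a)$ of a hyperplane bounding a slab. That has probability $O(\gamma^4)$, and then causes error $O(|Q|\ell(a)/\theta)=O(\ell(a)/\gamma^2)$. Over all levels the expected error is $O(\gamma^2LW)$. So it suffices to encode the weights $w_{a,F}$, one facet at a time.

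We use the guided code. Let $x_J=\langle Z_i(B_J),n_F\rangle/\theta$ be the total weight in the patch $J$. Put $\alpha_F=x_F$, and for the other patches put
$$\alpha_J=x_J-x_{J^\uparrow}\,\sigma(B_J)/\sigma(B_{J^\uparrow}),$$
with $\alpha_J=0$ if the parent box contains no anchor. The coefficients of siblings sum to zero, and $\nu_{J^\uparrow}$ is the $\sigma$-weighted average of their measures. Hence, summing over the children $J$ of a patch $I$,
$$\sum_Jx_J\nu_J-x_I\nu_I=\sum_J\alpha_J(\nu_J-\nu_I).$$
Up to a mass at $o_Q$, the measure to be encoded is therefore $\sum_J\alpha_J(\nu_J-\nu_{J^\uparrow})$. Since $|w_{a,F}|\le1$, Lemma 6 applies.

Depth 0 contributes $O(\gamma^2|Q|\sum_a|w_{a,F}|)$, which sums to $O(\gamma^2LW)$ in expectation. Because $|Q|/\theta=\gamma^{-2}$, depth $u\ge1$ contributes
$$O(2^{-|u-h|})\cdot\frac1\gamma\sum_{J\text{ of depth }u-1}\operatorname{dev}(B_J).$$
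The factors $2^{-|u-h|}$ sum to at most 3. It is therefore enough to fix $u$ and an axis, and to prove that
$$\mathbb E\Big[\frac1\gamma\sum_B\operatorname{dev}(B)\Big]=O(\varepsilon W),\tag{14}$$
where $B$ ranges over the boxes of depth $u-1$ on those facets of thick cells that are orthogonal to the axis. We take the three terms of Lemma 9 in reverse order.

*Third term.* In one cell it contributes $O(\Gamma\gamma^{-7d}|Q|)$. As the cell is thick, this is $O(|Q|\sum_F\operatorname{tr}(F)/L^2)$. By (13), the expected total is $O(W/L)$.

*Second term.* On one level, an anchor lies in $O(1)$ of the sets $B^+\setminus B$. To lie in any, it must be within $\tau$ of a hyperplane bounding a slab, or else within $\theta$ of a facet hyperplane and within $\tau$ of a patch boundary. Each event has probability $O(\gamma^4)$. The expected total is $O(K\gamma^3LW)=O(\varepsilon W)$.

*First term.* Let $\mathcal P_i$ be the tiling of space, aligned with the quad-tree, by boxes of thickness $\gamma^22^i$ along the axis and side $2^{i-u+1}$ along the other axes. Define $\operatorname{gap}(B)$ as above for every tile, by halving it along the other axes. The level-$i$ boxes in (14) are tiles that are adjacent to a level-$i$ grid hyperplane.

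Condition on the tiling $\mathcal P_i$. This fixes the shift along the axis only modulo $\gamma^22^i$, so each tile is adjacent to such a hyperplane with probability $2\gamma^2$. By the Cauchy–Schwarz inequality, the first term contributes
$$O(K\gamma)\,\mathbb E\sum_i\sum_{B\in\mathcal P_i}\sqrt{(\sigma(B)+\ell_i(B))\operatorname{gap}(B)}\;\le\;O(K\gamma)\sqrt{LW}\;\mathbb E\Big(\sum_i\sum_{B\in\mathcal P_i}\operatorname{gap}(B)\Big)^{1/2}.\tag{15}$$

For $i\ge-1$, let $\Psi_i=\sum_{B\in\mathcal P_i}|\omega_i(B)|$, so that $0\le\Psi_i=O(W)$. The tiling $\mathcal P_{i-1}$ refines the children of the tiles of $\mathcal P_i$. Also, an anchor that is fine at level $i-1$ is fine at level $i$. By the triangle inequality,
$$\sum_{B\in\mathcal P_i}\operatorname{gap}(B)\le\sum_{B\in\mathcal P_{i-1}}|\omega_i(B)|-\Psi_i\le\Psi_{i-1}-\Psi_i+\ell_i(\mathbb R^d)-\ell_{i-1}(\mathbb R^d).$$
The sum over all levels telescopes to $O(W)$. Thus (15) is $O(K\gamma\sqrt L\,W)=O(\varepsilon W)$, which proves (14). □

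Lemmas 7, 8 and 10 prove Lemma 4. By Lemmas 2 and 5, the output exceeds $\mathrm{OPT}$ by $O(\varepsilon)\mathrm{OPT}$ in expectation. By Markov's inequality, the best of $O(\log n)$ independent runs has excess $O(\varepsilon)\mathrm{OPT}$ with high probability. Rescaling $\varepsilon$ gives the main result.

**Theorem 1** *Fix $k\ge2$, $d\ge2$ and a convex tuple cost. Given $k$ multisets of $n$ points in $\mathbb R^d$ and $\varepsilon\in(0,1)$, an $\varepsilon$-approximate matching can be computed, with high probability, in time $n\cdot2^{\mathrm{poly}(1/\varepsilon)(\log n)^{(d-1)/2}}$. For fixed $\varepsilon$ this is $n^{1+o(1)}$ if $d=2$ and polynomial if $d=3$.*

Convexity was used only in Lemma 3. Without it, let $M$ be an optimal matching, and let $\gamma$ be the largest power of two that is at most $\varepsilon/L$. Lemmas 5, 6 and 7 hold with the same proofs. Use the indicator in every cell, and encode the whole boundary measure by the plain codes. By (9) and (10), the expected total error is $O(\gamma LW)=O(\varepsilon W)$. This covers, for example, the length of a minimum spanning tree or of a shortest tour of the tuple.

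**Theorem 2** *Fix $k\ge2$, $d\ge2$ and a tuple cost that need not be convex. An $\varepsilon$-approximate matching can be computed, with high probability, in time $n\cdot2^{\mathrm{poly}(1/\varepsilon)(\log n)^{d-1}}$. For fixed $\varepsilon$ this is polynomial if $d=2$.*

## A Appendix

**Proof of Lemma 2.** For each $j\ge2$, use [15] to compute a bipartite matching $r_j:A_1\to A_j$ within a factor 2 of optimal. Together these form $R$. Let $W_0=\sum_{a,j}|r_j(a)-a|$. By (1),
$$\mathrm{OPT}/\Lambda\le W_0\le2\Lambda\,\mathrm{OPT}.$$
If $W_0=0$, then $R$ is optimal. Otherwise scale the input so that $W_0=n/\varepsilon$, and round all coordinates to integers. The cost of every matching changes by $O(n)=O(\varepsilon)\mathrm{OPT}$. Afterwards $W=\Theta(n/\varepsilon)=\Theta(\mathrm{OPT})$ and $\mathrm{OPT}\le c(R)\le\Lambda W$.

Sort the points along each axis. Shorten every gap longer than $g=\lceil2\Lambda^2W\rceil+1$ to length $g$, by translating all the points beyond it. By (1), a tuple that spans such a gap costs more than $2\Lambda W$, both before and after the change. All other tuples keep their costs. So the matchings of cost at most $2\,\mathrm{OPT}$, and their costs, are unchanged, and $R$ spans no such gap. After a translation, the coordinates lie between $0$ and $kng=O(n^2/\varepsilon)$. □

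**Proof of Lemma 6.** For a patch $J$ of depth $u$ we have $\|\nu_J-\nu_{J^\uparrow}\|=O(2^{-u}|Q|)$. For $u>h$, replace all the coefficients by zero. The error at depth $u$ is $O(2^{-u}|Q|V_u)=O(\gamma|Q|2^{h-u}V_u)$.

For $u\le h$ there are $N_u=2^{u(d-1)}$ coefficients. Let $U_u$ be the least power of two that is at least $\max\{V_u,4^{-L}\}$. It has $O(L)$ possible values. Round each coefficient toward zero to a multiple of $4^{u-h}U_u/N_u$. The error at depth $u$ is
$$O(2^{-u}|Q|\,4^{u-h}U_u)=O(\gamma|Q|\,2^{u-h}U_u).$$
Summing over $u$ gives the stated bound, since $U_u\le2V_u+4^{-L}$ and $|Q|\le2^L$.

Given $U_u$, the rounded coefficients are described by an integer vector of length $N_u$ and $\ell_1$-norm at most $4^{h-u}N_u$. There are $2^{O((h-u+1)N_u)}$ such vectors. Since $d\ge2$,
$$\sum_{u\le h}(h-u+1)N_u=O(2^{h(d-1)})=O(\gamma^{1-d}).$$
The choices of the $U_u$ contribute a further factor $2^{O(h\log L)}$. □
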